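# Adaptive Estimation of Shared Singular Subspaces across Many Heterogeneous Noisy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a left singular subspace shared by $k$ noisy matrices with $n$ rows. Ma and Ma proved that the SVD of the stacked matrix is minimax rate-optimal when the widths are comparable or the signal is strong, and asked for adaptive optimal estimators without these restrictions. Under Gaussian noise, we bound the minimax risk from both sides for every profile of singular values, when it is unknown which matrix carries which value. The rate is given by the Kullback–Leibler divergence of a noncentral chi-square mixture from the central law. Under a mild dimension condition, one estimator attains it for all profiles, up to constants and an arbitrarily small relative change in the signal. As a consequence, the price of not knowing the singular values is exactly of order $1+\sqrt{k/n}$. We also obtain the phase diagram when few matrices are informative. For bounded $k$, a polynomial-time estimator is optimal for every profile and rank, and its guarantee holds under sub-Gaussian noise.

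## I. Introduction

Singular vectors are the basic tool for recovering low-rank structure from noisy data. For one matrix, Cai and Zhang [1] determined the optimal rate for each singular subspace. Data integration raises the same question for several matrices, which may differ greatly in size and quality.

Ma and Ma [2] studied Stack-SVD, which takes the leading left singular vectors of the concatenated matrix. Suppose the concatenated signal has $p$ columns and smallest nonzero singular value at least $\gamma$. Their Theorem II.1 and Corollary II.3 bound the squared spectral risk by a multiple of
$$\frac{n(\gamma^2+p)}{\gamma^4}\wedge1, \tag{1}$$
and the squared Frobenius risk by $r$ times as much, where $r$ is the rank. They prove matching lower bounds for fixed $k$, provided the widths are comparable or $\gamma^2\gtrsim p$. The rate (1) ignores how the signal is distributed over the matrices, so one wide and uninformative matrix can make it trivial. Their discussion asks for the minimax landscape with unequal widths, and for adaptive optimal estimators that need no signal constraints.

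Several works address heterogeneity. Hong et al. [3] and Baharav et al. [4] derive asymptotically optimal weights for a fixed number of matrices with proportional dimensions and finite rank, and [4] also estimates these weights. Behne and Reeves [5] obtain asymptotic limits in rank one. For models with individual components, Yang and Ma [6] and Song et al. [7] study minimax rates. Li and Lyu [8] give non-asymptotic bounds for a weighted aggregate of the individual SVDs. Agterberg [9] finds statistical and computational limits for many symmetric matrices of equal size, and Cai et al. [10] obtain sharp rates in multitask learning. The minimax rates in [9], [10], like (1), depend on the signal through one aggregate parameter. To our knowledge, neither the optimal adaptive rate for a general profile nor the price of adaptation for growing $k$ was known.

We use the fully shared model of [2]:
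$$Y_j=X_j+Z_j\in\mathbb R^{n\times p_j},\qquad X_j=\sum_{i=1}^r\sqrt{s_{ij}}\,u_iv_{ij}^T,\qquad j=1,\dots,k. \tag{2}$$
Here $r<n$ is known, $U=(u_1\cdots u_r)\in\mathbb O(n,r)$ and $V_j=(v_{1j}\cdots v_{rj})\in\mathbb O(p_j,r)$. Except in Section IV, the noise entries are independent $N(0,1)$. We call $S=(s_{ij})$ the *signal profile* and write $s_i$ for its $i$-th row. We allow $s_{ij}=0$. By continuity of the risk, requiring $s_{ij}>0$ as in [2] changes none of the suprema below.

Our contributions are the following.

- We prove minimax upper and lower bounds for every profile, with unequal widths and growing $k$ and $r$. The estimator uses no knowledge of the profile, and no condition is placed on the singular values.
- We show that the smallest possible worst-case ratio to the risk of an oracle who knows the profile is of order $1+\sqrt{k/n}$.
- We find the exact exponent of the risk when only a small unknown set of matrices is informative.
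- For bounded $k$, we give a spectral estimator that improves (1) to the oracle rate in both norms.

Sections II–IV state these results, and Section V discusses their limitations. All proofs are in the Appendix.

### A. Notation

Write $p=\sum_jp_j$, $X=(X_1\cdots X_k)$ and $Y=(Y_1\cdots Y_k)$. A vector indexed by the columns of $Y$ has blocks $y_1,\dots,y_k$. The set $\mathbb O(n,r)$ consists of the $n\times r$ matrices with orthonormal columns. In both the spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$, the norm of $\sin\Theta(U,\hat U)$ equals that of $(I-\hat U\hat U^T)U$.

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $\mathrm{MI}$ for mutual information, and $\chi_q^2(s)$ for the chi-square law with noncentrality $s$. If $s\sim G$, then $\tau G$ is the law of $\tau s$. We set $n/0=\infty$. The constants $c,C>0$ are absolute unless a subscript or the text indicates otherwise.

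## II. Rate-Optimal Adaptive Estimation for Every Signal Profile

### A. Minimax upper and lower bounds

Fix a partition $\mathcal P$ of $\{1,\dots,k\}$ into groups of sizes $k_1,\dots,k_L$. The groups are meant to collect matrices of similar width. Let $q_j$ be the largest width in the group of $j$. For $t\in[0,\infty)^k$, let $G_j(t)$ be the empirical distribution of the coordinates of $t$ in that group. Define
$$\kappa_q(G)=D\Big(\int\chi^2_q(s)\,dG(s)\,\Big\|\,\chi_q^2(0)\Big),\qquad \mathcal K(t)=\sum_{j=1}^k\kappa_{q_j}\big(G_j(t)\big).$$

For a nonnegative $r\times k$ matrix $T$ with rows $t_i$, consider the parameter space
$$\mathscr F_{\mathcal P}(T)=\left\{\begin{array}{c}\text{parameters in (2) such that, for each }i,\text{ some permutation }\pi_i\\ \text{preserving the groups satisfies }s_{i\pi_i(j)}\ge t_{ij}\text{ for all }j\end{array}\right\}.$$
The signal strengths are prescribed, but their positions within a group are not. For the partition into singletons the constraint is simply $s_{ij}\ge t_{ij}$, and we write $\mathscr F(T)$. Finally, put
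$$d=n+r\log(n+p)+\sum_{\ell=1}^L\log(ek_\ell).$$

**Theorem II.1.** *Let $0<\epsilon\le1/2$. The estimator $\hat U$ of Section II-B uses only the data, $r$, $\mathcal P$ and $\epsilon$. For every parameter in (2) and every $i\le r$, it satisfies*
$$\mathbb E\|(I-\hat U\hat U^T)u_i\|^2\le C_\epsilon\Big(\frac{d}{\mathcal K((1-\epsilon)s_i)}\wedge1\Big). \tag{3}$$
*Consequently, for every $T$,*
$$\sup_{\mathscr F_{\mathcal P}(T)}\mathbb E\|\sin\Theta(U,\hat U)\|_F^2\le C_\epsilon\sum_{i=1}^r\Big(\frac{d}{\mathcal K((1-\epsilon)t_i)}\wedge1\Big). \tag{4}$$
*Assume in addition that $n\ge3$, $r\le n/2$, at most $n$ groups have more than one element, and $p_j-r+1\ge(1-\epsilon/8)q_j$ for all $j$. Then, for every $T$,*
$$\inf_{\tilde U}\sup_{\mathscr F_{\mathcal P}(T)}\mathbb E\|\sin\Theta(U,\tilde U)\|_F^2\ge c_\epsilon\sum_{i=1}^r\Big(\frac{n}{\mathcal K((1+\epsilon)t_i)}\wedge1\Big). \tag{5}$$
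*The bound (5) also holds for the spectral norm, with the sum replaced by a maximum.*

When $d\lesssim n$, the bounds (4) and (5) differ only by constants and the factors $1\pm\epsilon$. For equal widths and one group, $d\lesssim n$ just means $r\log(n+p)\lesssim n$. This allows exponentially many matrices at fixed rank.

For arbitrary widths, group the matrices on a geometric grid of ratio $1+\epsilon/16$. Then $d\lesssim n$ and the conditions of the theorem hold whenever $r-1\le\epsilon\min_jp_j/16$ and $(r+\epsilon^{-1}\log(ek))\log(n+p)\le cn$.

### B. Construction of the estimator

Append independent noise columns to $Y_j$, and zero columns to $X_j$, to reach width $q_j$. We keep the same symbols for the padded matrices. Put $q=\sum_jq_j\le p^2$, $R=\sqrt{n+q}$ and $\lambda=\epsilon/4$.

Draw two standard Gaussian $n\times q$ matrices. Mix them with $Y$ by an orthogonal $3\times3$ matrix to obtain
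$$Y^{(0)}=\sqrt\lambda X+Z^{(0)},\qquad Y^{(1)}=\sqrt{1-2\lambda}\,X+Z^{(1)},\qquad Y^{(2)}=\sqrt\lambda X+Z^{(2)},$$
where the three noise matrices are independent and standard Gaussian. Splitting by added noise is a known device; see, for example, [11].

Next, for a large absolute constant $C_0$, draw $N=\lceil e^{C_0d/\epsilon}\rceil$ independent vectors
$$g\sim N(0,H^{-1}),\qquad H=I+R^{-2}Y^{(0)}Y^{(0)T}.$$
Let $\mathcal B$ be the union of the following subsets of the unit ball of $\mathbb R^q$.

- **(B1)** For each draw $g$, put $y=Y^{(1)T}g$. Take all vectors with blocks $a_jy_j/\|y_j\|$, where $\|a\|\le1$ and, within each group, $a_j$ is nondecreasing in $\|y_j\|$.
- **(B2)** The unit ball of the row space of $Y^{(1)}$.
- **(B3)** For each $j$, the vectors supported on block $j$ with norm at most $\sqrt{r/q_j}$.

The estimator is
$$\hat U\in\mathop{\arg\min}_{W\in\mathbb O(n,r)}\ \max_{b\in\mathcal B}\|(I-WW^T)Y^{(2)}b\|. \tag{6}$$

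If $\mathcal B$ were the whole unit ball, Stack-SVD of $Y^{(2)}$ would solve (6). The set $\mathcal B$ is small enough that the noise in (6) is of order $\sqrt d$. It still contains, with high probability, a vector well aligned with each right singular vector of $X$. For weak signals this vector comes from Robbins' compound decision rule [12], the posterior mean under the empirical distribution of the signal strengths.

### C. Comparison with Stack-SVD and individual subspace estimators

For singleton groups the rate is explicit. Define
$$\mathcal I(t)=\sum_{j=1}^k\frac{t_j^2}{t_j+p_j},\qquad\rho(T)=\sum_{i=1}^r\Big(\frac n{\mathcal I(t_i)}\wedge1\Big).$$
We use $n\ge3$ together with the rank condition of [2, Theorem II.1]:
$$n\ge3,\qquad r\le\frac n2\wedge\min_j\frac{p_j}{16}. \tag{7}$$

**Corollary II.2.** *Assume (7). For all $k$, all widths and all $T$, the minimax squared Frobenius risk over $\mathscr F(T)$ is at least $c\rho(T)$. The minimax squared spectral risk is at least $c\max_i(n/\mathcal I(t_i)\wedge1)$. If $k+r\log(n+p)\le An$, a single estimator has squared Frobenius risk at most $C_A\rho(S)$ at every parameter.*

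By Cauchy–Schwarz, $\sum_jt_{ij}\ge\gamma^2$ implies $\mathcal I(t_i)\ge\gamma^4/(\gamma^2+p)$, with equality for $t_{ij}=\gamma^2p_j/p$. Thus (1) is the rate of the least favorable profile. In particular, the lower bounds of [2] hold with no balance or signal condition, and with constants free of $k$.

Other profiles can be much easier. Take $k=r=2$, $p_1=n$, $p_2=n^5$, $s_1=(n^2,1)$ and $s_2=(1,n^{7/2})$. Each matrix alone misses one direction, and (1) equals $1$. In contrast, $\rho(S)\asymp1/n$.

### D. Technical tool for minimax lower bounds

Let $G$ be a compactly supported law on $[0,\infty)$. Write $\mathbb E_G$ for expectation over $y=\sqrt s\,\omega+z\in\mathbb R^q$. Here $s\sim G$, $\omega$ is uniform on the unit sphere, and $z\sim N(0,I)$, all independent. Write $\mathbb E_0$ when $s=0$. The likelihood ratio of $y$ against pure noise, and the associated Fisher information, are
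$$L_G(y)=\mathbb E_{s,\omega}\,e^{\sqrt s\langle\omega,y\rangle-s/2},\qquad\phi_q(G)=\mathbb E_G\|\nabla\log L_G\|^2.$$
The function $\log L_G$ is convex and radial, and $\kappa_q(G)=\mathbb E_G\log L_G$.

**Proposition 1.** *Let $n\ge3$ and $r\le n/2$. Draw $s_{ij}\sim G_{ij}$ independently from finitely supported laws, and condition on events $E_{i\ell}$, $i\le r$, $\ell\le L$. Suppose that $E_{i\ell}$ depends only on the $s_{ij}$ with $j$ in group $\ell$ and has probability at least $1/2$. Suppose also that, for each $i$, at most $n$ of these events have probability less than one. Put $\Phi_i=\sum_j\phi_{p_j-r+1}(G_{ij})$.*

*Over the parameters whose profile has positive conditional probability, the minimax squared Frobenius risk is at least $c\sum_i(n/\Phi_i\wedge1)$. The minimax squared spectral risk is at least $c\max_i(n/\Phi_i\wedge1)$.*

The proof bounds mutual information by Fisher information through the logarithmic Sobolev inequality. This idea goes back to Efroimovich; see [13].

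## III. Estimation in the Presence of Many Matrices

### A. The price of adaptation

An estimator that knows the profile attains the rate $\rho$ even for very large $k$. The next theorem determines how much is lost without this knowledge.

**Theorem III.1.** *Assume (7) and $(r+\log(ek))\log(n+p)\le An$. Then, with constants depending only on $A$,*
$$\inf_{\tilde U}\sup_{\mathscr F(T)}\mathbb E\|\sin\Theta(U,\tilde U)\|_F^2\asymp\rho(T)\quad\text{for every }T, \tag{8}$$
*whereas*
$$\inf_{\tilde U}\ \sup_{U,S,V_1,\dots,V_k}\frac{\mathbb E\|\sin\Theta(U,\tilde U)\|_F^2}{\rho(S)}\asymp1+\sqrt{\frac kn}. \tag{9}$$

Within this range, adaptation is free if and only if $k\lesssim n$, however unequal the widths are. When $k/n\to\infty$, no data-driven choice of weights, and no other estimator, can match the oracle uniformly.

### B. A special case: few informative matrices

For $0<\beta<1$ and $\xi>0$, let
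$$E(\beta,\xi)=\max_{1\le\theta\le2}\{\beta\theta-\xi\theta(\theta-1)\}=\begin{cases}2\beta-2\xi,&\xi\le\beta/3,\\ (\beta+\xi)^2/(4\xi),&\beta/3\le\xi\le\beta,\\ \beta,&\xi\ge\beta.\end{cases}$$

**Corollary III.2.** *Let all widths equal $p_1$ and let $\mathcal P$ have one group. Suppose $k\to\infty$, $p_1/(r+\log k)\to\infty$ and $r\log(n+p)\lesssim n$. Let each row of $T$ have $\lceil k^{1-\beta}\rceil$ entries equal to $2\sqrt{\xi p_1\log k}$ and all others zero. Then the minimax squared Frobenius risk over $\mathscr F_{\mathcal P}(T)$ is*
$$r\,k^{o(1)}\big(nk^{E(\beta,\xi)-1}\wedge1\big).$$
*If $n=k^{a+o(1)}$, the risk divided by $r$ tends to zero when $a+E(\beta,\xi)<1$. It stays bounded away from zero when $a+E(\beta,\xi)>1$.*

In place of $E(\beta,\xi)$, the Stack-SVD bound (1) has exponent $2\beta$, and the oracle rate has exponent $\beta$. The optimal exponent is smaller than $2\beta$ for every $\xi>0$, and it reaches the oracle value exactly when $\xi\ge\beta$. For $a=0$, the consistency boundary is the sparse mixture detection boundary of Ingster [14] and Donoho and Jin [15]. Our computation of the exponent is close to that of Cai and Wu [16].

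## IV. A Spectral Estimator for Few Matrices

For bounded $k$, the oracle rate is attained without randomization or search. Define
$$\mathsf A_j=(Y_jY_j^T-p_jI)^2\big(Y_jY_j^T+(p_j+n)I\big)^{-1}.$$
Let $\check U$ consist of the top $r$ eigenvectors of $\sum_j\mathsf A_j$.

**Theorem IV.1.** *Let the noise entries be independent, with mean zero, variance one and sub-Gaussian norm at most $\sigma$. If $\log k\le n$, then for every parameter in (2),*
$$\mathbb E\|\sin\Theta(U,\check U)\|_F^2\le C_\sigma k\,\rho(S),\qquad\mathbb E\|\sin\Theta(U,\check U)\|^2\le C_\sigma k\max_i\Big(\frac n{\mathcal I(s_i)}\wedge1\Big).$$

For fixed $k$, which is the setting of [2], both bounds match Corollary II.2 for every profile under condition (7) alone.

## V. Discussion

Several limitations remain. The estimator (6) takes exponential time and needs Gaussian noise of known variance. The computational gap in [9] suggests that efficient procedures may do worse for large $k$, but we prove no such result.

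For unbounded $k$, our bounds match only when $d\lesssim n$. Theorem II.1 carries the factors $1\pm\epsilon$, although they do not appear in Corollary II.2 or Section III. In the spectral norm, the bounds match only when $k$ or $r$ is bounded. We have not treated partially shared subspaces.

## Appendix: Proof of Theoretical Results

We use the standard Gaussian concentration, Poincaré and logarithmic Sobolev inequalities, and the variational inequality $D(P\|Q)\ge\mathbb E_Ph-\log\mathbb E_Qe^h$; see [17]. We also use four published facts.

- **(F1)** Chevet's inequality [18, Theorem 8.7.1]. If $B$ lies in the unit ball of $\mathbb R^q$ and $Z$ is standard Gaussian $n\times q$, then $\mathbb E\sup_{b\in B}\|Zb\|\le C(\sqrt n+w(B))$. Here $w(B)=\mathbb E\sup_{b\in B}\langle z,b\rangle$ with $z\sim N(0,I)$.
- **(F2)** The projection of a standard Gaussian vector onto $\{a\in\mathbb R^m:a_1\le\dots\le a_m\}$ has expected squared norm $\sum_{l\le m}1/l\le\log(em)$ [19].
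- **(F3)** For a bounded random vector $x$ and $y=\sqrt\tau x+z$ with independent $z\sim N(0,I)$, we have $\partial_\tau\mathrm{MI}(x;y)=\frac12\mathbb E\|x-\mathbb E[x|y]\|^2$, which is nonincreasing in $\tau$ [20].
- **(F4)** For an $n\times m$ noise matrix as in Theorem IV.1, $\|ZZ^T-mI\|\le C_\sigma(\sqrt{m(n+t)}+n+t)$ with probability at least $1-2e^{-t}$ [18, Theorem 4.6.1].

### A. Proof of theorems and corollaries

The following lemma is proved in part C.

**Lemma A.1.** *Let $G,G'$ be compactly supported laws on $[0,\infty)$, let $\bar s$ be the mean of $G$, and put $\iota(s)=s^2/(s+q)$.*

*(a) The map $\tau\mapsto\kappa_q(\tau G)$ is convex and differentiable for $\tau>0$, and $\phi_q(\tau G)=2\tau\,\partial_\tau\kappa_q(\tau G)$. Hence $\phi_q(G)\le(2/a)\,\kappa_q((1+a)G)$ for $a>0$.*

*(b) If $0<\alpha\le1$ and $G'(s>t)\ge\alpha G(s>t)$ for all $t\ge0$, then $\kappa_q(G')\ge\alpha^2\kappa_q(G)/2$. If $\alpha=1$, then $\kappa_q(G')\ge\kappa_q(G)$.*

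*(c) If $0<\epsilon\le1$ and $(1-\epsilon/8)q\le q'\le q$, then $\kappa_{q'}((1+\epsilon/2)G)\le8\kappa_q((1+\epsilon)G)$.*

*(d) We have $\mathbb E_0L_{\delta_s}^2\le e^{s^2/(2q)}$ and*
$$\tfrac14\iota(\bar s)\le\kappa_q(G)\le\tfrac12\int(s\wedge s^2/q)\,dG\le\int\iota\,dG.$$

*(e) We have $\int\iota\,dG\le C\big(\kappa_q(G)+\sqrt{\kappa_q(G)}\big)$.*

**Proof of Theorem II.1.** We first prove (3). Put $Q=I-\hat U\hat U^T$ and fix $i$. Let $x=X^Tu_i$, whose blocks are $\sqrt{s_{ij}}\,v_{ij}$.

*Step 1: a uniform bound over $\mathcal B$.* Let $M=\max_{b\in\mathcal B}\|Z^{(2)}b\|$. The set $\mathcal B$ is independent of $Z^{(2)}$ and is a union of $N+1+k$ pieces. By (F2), each piece in (B1) has $w^2\le\sum_\ell\log(ek_\ell)$. The pieces in (B2) and (B3) have $w^2\le n$ and $w^2\le r$, respectively.

The maximum over each piece is $1$-Lipschitz in $Z^{(2)}$. Since $\log k\le d$, (F1), concentration and a union bound give
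$$\mathbb E_{Z^{(2)}}M^2\le C\big(d+\log(N+1+k)\big)\le C_\epsilon d.$$
The objective in (6) is at most $M$ at $W=U$. Therefore
$$\|QXb\|\le2M/\sqrt\lambda\qquad\text{for all }b\in\mathcal B. \tag{10}$$

*Step 2: reduction to vector denoising.* Let $b(y)$ be a deterministic rule with blocks $b_j=\psi_j(\|y_j\|)y_j$. Write $\mathbb P_\tau$ and $\mathbb E_\tau$ for the law $y\sim N(\sqrt\tau x,I)$. Suppose that an event $\mathcal E$ and a random vector $y$ are determined by the variables other than $Z^{(2)}$, and that:

- on $\mathcal E$, we have $b(y)\in\|b(y)\|\,\mathcal B$;
- given $\mathcal E$, the law of $y$ is within total variation distance $\Delta$ of $\mathbb P_\tau$.

We claim that, for every $\theta>0$,
$$\mathbb E\|Qu_i\|^2\le\mathbb P(\mathcal E^c)+\Delta+\mathbb P_\tau(\langle x,b\rangle<\theta)+C_\epsilon d\,\frac{\mathbb E_\tau\|b\|^2}{\theta^2}. \tag{11}$$

Let $b_j^\circ$ be the component of $b_j$ orthogonal to $v_{ij}$, so that $Xb=\langle x,b\rangle u_i+Xb^\circ$. Write $b^\circ=\Omega\zeta$, where $\Omega$ is block diagonal with blocks $\|b_j^\circ\|q_j^{-1/2}I$ and $\zeta_j=\sqrt{q_j}\,b_j^\circ/\|b_j^\circ\|$. Set $\zeta_j=0$ if $b_j^\circ=0$. Applying (10) to (B3) gives $\|QX_j\|^2\le4M^2q_j/(\lambda r)$. Hence
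$$\|QX\Omega\|^2\le\sum_j\frac{\|b_j\|^2}{q_j}\|QX_j\|^2\le\frac{4M^2\|b\|^2}{\lambda r}.$$
Let $\Pi$ be the projection onto the row space of $X\Omega$, which has dimension at most $r$. On $\mathcal E$, (10) now gives
$$|\langle x,b\rangle|\,\|Qu_i\|\le\|QXb\|+\|QX\Omega\|\,\|\Pi\zeta\|\le\frac{2M\|b\|}{\sqrt\lambda}\Big(1+\frac{\|\Pi\zeta\|}{\sqrt r}\Big).$$
Thus, on $\mathcal E$,
$$\mathbb E_{Z^{(2)}}\|Qu_i\|^2\le1\wedge\frac{C_\epsilon d\,\|b\|^2(1+\|\Pi\zeta\|^2/r)}{\langle x,b\rangle^2},$$
where the right side is read as $1$ if the denominator vanishes. It is a fixed function of $y$ with values in $[0,1]$. We may therefore integrate it under $\mathbb P_\tau$ at a cost of $\Delta$.

Under $\mathbb P_\tau$, condition on all the $\langle y_j,v_{ij}\rangle$ and $\|y_j\|$. This fixes $\Omega$, $\Pi$ and $\|b\|$. The $\zeta_j$ are then independent, and each is either zero or uniform on the sphere of radius $\sqrt{q_j}$ in $v_{ij}^\perp$. So $\zeta$ is centered with covariance at most $2I$, and $\|\Pi\zeta\|^2$ has conditional mean at most $2r$. This proves (11).

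*Step 3: linear rules and strong signals.* Let $\psi_j\in[0,1]$ be constants with
$$\sum_j\psi_j^2q_j\le m:=\sum_j\psi_js_{ij}.$$
Suppose $\mathcal B$ contains the unit ball of the row space of $(\psi_1Y_1^{(1)}\cdots\psi_kY_k^{(1)})$. Take $y=Y^{(1)T}u_i$ and $\tau=1-2\lambda\ge3/4$. Then $\langle x,b\rangle$ has mean $\sqrt\tau m$ and variance at most $m$, and $\mathbb E_\tau\|b\|^2\le2m$. Chebyshev's inequality and (11), with $\theta=m/2$, give
$$\mathbb E\|Qu_i\|^2\le C_\epsilon d/m. \tag{12}$$

If $\|x\|\ge R$, use $\psi_j\equiv1$ and (B2). By Lemma A.1(d), $\mathcal K((1-\epsilon)s_i)\le\|x\|^2=m$, so (3) follows. The case $x=0$ is trivial. From now on assume $0<\|x\|<R$.

*Step 4: the rule for weak signals.* Put $K(\tau)=\mathcal K(\tau s_i)$, which is positive and nondecreasing for $\tau>0$. The mean value theorem for $1/K$ gives $\tau\in[1-4\lambda,1-3\lambda]$ with
$$\frac{K'(\tau)}{K(\tau)^2}\le\frac1{\lambda K(1-\epsilon)}. \tag{13}$$
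Let
$$F(y)=\sum_j\log L_{\tau G_j(s_i)}(y_j),\qquad b=\nabla F.$$
Each summand is convex and radial, and the same function is used throughout a group. So $b/\|b\|$ has the monotone form required in (B1).

Under $\mathbb P_\tau$, the average over a group of the laws of $\|y_j\|^2$ is the chi-square mixture that defines $K(\tau)$. Together with Lemma A.1(a), this gives
$$\mathbb E_\tau F=K(\tau),\qquad\mathbb E_\tau\|b\|^2=2\tau K'(\tau).$$
By the Poincaré inequality, $\mathrm{Var}_\tau F\le2K'(\tau)$.

Write $y=\sqrt\tau x+z$. Convexity of $F$ gives $\sqrt\tau\langle x,b\rangle\ge F(y)-F(z)$, and we have $\mathbb Ee^{F(z)}=1$. Consequently,
$$\mathbb P_\tau\Big(\langle x,b\rangle<\frac{K(\tau)}2\Big)\le\mathbb P_\tau\Big(F(y)<\frac{3K(\tau)}4\Big)+\mathbb P\Big(F(z)>\frac{K(\tau)}4\Big)\le\frac{32K'(\tau)}{K(\tau)^2}+\frac4{K(\tau)}.$$
By (13), the last two terms of (11), with $\theta=K(\tau)/2$, are at most $C_\epsilon d/K(1-\epsilon)$.

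*Step 5: one of the draws is suitable.* Call $g$ *good* if
$$\big\|\sqrt{1-2\lambda}\,X^Tg/\|g\|-\sqrt\tau x\big\|\le R^{-2}.$$
Let $H_0=I+\lambda R^{-2}XX^T$. With probability at least $1-e^{-R^2}$ we have $\|Z^{(0)}\|\le3R$, and then $H_0/19\preceq H\preceq19H_0$. On this event, the density of $N(0,H^{-1})$ is at least $19^{-n}$ times that of $N(0,(19H_0)^{-1})$. Goodness is invariant under positive scaling, so it suffices to consider $g\sim N(0,H_0^{-1})$.

The vectors $X^Tu_l$ are orthogonal, with squared norms $\mu_l=\sum_js_{lj}$. The coordinates $g_l=\langle g,u_l\rangle$ are independent $N(0,1/h_l)$, where $h_l=1+\lambda\mu_l/R^2$. The remaining component $g_\perp$ is an independent standard Gaussian vector.

Put $\eta=\sqrt\lambda R^{-4}$ and $a_*=\sqrt{\tau/(1-2\lambda)}$, so that $1-a_*^2\ge\lambda$. Consider the conditions
$$1\le\|g_\perp\|\le3\sqrt n,\qquad\sqrt{h_l}\,|g_l|\le\eta\ \ (l\ne i),\qquad\big|g_i/\|g\|-a_*\big|\le\eta.$$
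Since $\mu_i\le R^2$ and $\mu_l/h_l\le R^2/\lambda$, they bound the squared distance in the definition of goodness by $r\eta^2R^2/\lambda\le R^{-4}$. So they imply that $g$ is good.

The first two conditions hold with probability at least $(c\eta)^{r-1}/5$, and they give $a:=\|g-g_iu_i\|\in[1,4\sqrt n]$. The map $t\mapsto t/\sqrt{t^2+a^2}$ is $1$-Lipschitz and takes the value $a_*$ in $[0,4\sqrt{n/\lambda}]$. As $1\le h_i\le2$, the third condition has conditional probability at least $c\eta e^{-25n/\lambda}$.

Thus, given $Y^{(0)}$ with $\|Z^{(0)}\|\le3R$, each draw is good with probability at least $e^{-Cd/\epsilon}$. Let $\mathcal E$ be the event that some draw is good. Since $R^2\le e^{2d}$, a large $C_0$ ensures $\mathbb P(\mathcal E^c)\le2R^{-2}$.

Take $y=Y^{(1)T}g/\|g\|$ for the first good draw. This draw is independent of $Z^{(1)}$, so Step 2 applies with $\Delta=R^{-2}$. Finally, $R^{-2}\le1/K(1-\epsilon)$ by Lemma A.1(d). This proves (3). Summing over $i$ and using Lemma A.1(b) gives (4).

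*Step 6: the lower bound.* Define $G_{ij}$ by
$$G_{ij}(s>t)=1\wedge4\,G_j(t_i)(s>t).$$
Let $E_{i\ell}$ be the event that, in group $\ell$, the sorted $s_{ij}$ dominate the sorted $t_{ij}$. For a singleton group this event is certain.

In general, each draw reaches the $m$-th largest $t_{ij}$ of the group with probability at least $1\wedge4m/k_\ell$. By the Chernoff bound, fewer than $m$ draws do so with probability at most $e^{-9m/8}$. Hence
$$\mathbb P(E_{i\ell}^c)\le\sum_{m\ge1}e^{-9m/8}<1/2.$$
On all these events, the parameter lies in $\mathscr F_{\mathcal P}(T)$. Parts (a), (c) and (b) of Lemma A.1 give, in turn,
$$\phi_{p_j-r+1}(G_{ij})\le\frac4\epsilon\kappa_{p_j-r+1}\big((1+\tfrac\epsilon2)G_{ij}\big)\le\frac{32}\epsilon\kappa_{q_j}\big((1+\epsilon)G_{ij}\big)\le\frac{1024}\epsilon\kappa_{q_j}\big((1+\epsilon)G_j(t_i)\big).$$
So $\Phi_i\le C_\epsilon\mathcal K((1+\epsilon)t_i)$, and Proposition 1 completes the proof. ∎

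**Proof of Corollary II.2.** Use singleton groups and $\epsilon=1/2$. Condition (7) implies the assumptions of (5), and $d=n+r\log(n+p)+k$. By Lemma A.1(d), $\mathcal I(t)/4\le\mathcal K(t)\le\mathcal I(t)$. Replacing $t$ by $t/2$ or $3t/2$ changes $\mathcal I(t)$ by a factor of at most $4$. Now apply Theorem II.1. ∎

**Proof of Theorem III.1.** The lower bound in (8) is Corollary II.2.

For the upper bound in (8), run (6) with singleton groups and $\epsilon=1/2$. Keep (B3), and replace (B1) and (B2) by the unit balls of the $r$ weighted row spaces in Step 3, with $\psi_j=t_{ij}/(t_{ij}+p_j)$, $i\le r$. There are now $k+r$ pieces, so Steps 1–3 hold with $n+\log k\le C_An$ in place of $d$. On $\mathscr F(T)$,
$$\sum_j\psi_j^2p_j\le\mathcal I(t_i)\le\sum_j\psi_js_{ij}.$$
Hence (12) gives (8).

For the upper bound in (9), group the widths dyadically and take $\epsilon=1/2$. Then $L\le1+\log_2p$, so $d\le C_An$. Put $K=\mathcal K(s_i/2)$. Since $q_j\le2p_j$, Lemma A.1(e) and Cauchy–Schwarz give
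$$\mathcal I(s_i)\le C(K+\sqrt{kK})\le C\big(1+\sqrt{k/n}\big)(K\vee n).$$
Therefore
$$\frac nK\wedge1\le C\big(1+\sqrt{k/n}\big)\Big(\frac n{\mathcal I(s_i)}\wedge1\Big).$$
Summing (3) over $i$ proves the upper bound.

For the lower bound in (9), put $\alpha=1\wedge\sqrt{n/k}$. Apply Proposition 1 with one group and
$$G_{ij}=(1-\alpha)\delta_0+\alpha\delta_{\sqrt{p_j}}.$$
Let $E_{i1}$ be the event that row $i$ has at least $\lfloor k\alpha\rfloor$ nonzero entries. It has probability at least $1/2$, since a binomial median is at least the integer part of the mean. Bounding Kullback–Leibler divergence by chi-square divergence, and using Lemma A.1(a),(d) and (7), we get
$$\phi_{p_j-r+1}(G_{ij})\le2\kappa_{p_j-r+1}(2G_{ij})\le2\alpha^2e^{2p_j/(p_j-r+1)}\le C\alpha^2.$$
Thus $\Phi_i\le Cn$, and every estimator has risk at least $cr$ at one of these parameters.

Each nonzero entry contributes at least $1/2$ to $\mathcal I(s_i)$. If $k>n$, these parameters therefore have $\mathcal I(s_i)\ge\sqrt{nk}/4$, so $\rho(S)\le4r\sqrt{n/k}$. If $k\le n$, use $\rho(S)\le r$. ∎

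**Proof of Corollary III.2.** For each fixed $\epsilon$, the conditions of Theorem II.1 hold eventually, and $d\lesssim n$. Scaling $T$ by $1\pm\epsilon$ multiplies $\xi$ by $(1\pm\epsilon)^2$, and $E$ is continuous. It is therefore enough to prove
$$\kappa_q\big((1-\alpha)\delta_0+\alpha\delta_s\big)=k^{-E(\beta,\xi)+o(1)}$$
for $q=p_1$, $\alpha=k^{-\beta+o(1)}$ and $s=2\sqrt{\xi q\log k}$. The left side equals $\mathbb E_0f(\alpha(\Lambda-1))$, where $\Lambda=L_{\delta_s}$ and $f(x)=(1+x)\log(1+x)-x$.

Let $W=(\|y\|^2-q)/(2\sqrt{q\log k})$. Since $q/\log k\to\infty$, the chi-square moment generating function gives, for every fixed real $h$,
$$\mathbb E_0k^{hW}=k^{h^2/4+o(1)},\qquad\mathbb E_{\delta_s}k^{hW}=k^{h^2/4+h\sqrt\xi+o(1)}.$$
By the Gärtner–Ellis theorem, $W$ satisfies large deviation principles at speed $\log k$, with rate functions $t^2$ and $(t-\sqrt\xi)^2$, respectively. The likelihood ratio $\Lambda$ is increasing in $W$. Comparing the two probabilities of short intervals on either side of a fixed $t$ shows that
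$$\Lambda=k^{2t\sqrt\xi-\xi+o(1)}\quad\text{at }W=t. \tag{14}$$

Fix $1<\theta<2$. Cutting $[-B,B]$ into short intervals and using (14) gives
$$\mathbb E_0\Lambda^\theta1\{|W|\le B\}\le k^{\xi\theta(\theta-1)+o(1)}.$$
For large fixed $B$, the contribution of $|W|>B$ tends to zero, by Hölder's inequality and $\mathbb E_0\Lambda^2\le k^{2\xi}$. Since $f(x)\le C_\theta|x|^\theta$ for $x\ge-1$, the divergence is at most $k^{-\beta\theta+\xi\theta(\theta-1)+o(1)}$. Optimizing over $\theta$ gives the required upper bound.

Conversely, let $\theta\in[1,2]$ attain the maximum defining $E$, and put $b=(2\theta-1)\xi-\beta$. Optimality gives $b\wedge2b=\theta b$. The event $W\ge\theta\sqrt\xi$ has null probability $k^{-\theta^2\xi+o(1)}$, and on it $\alpha(\Lambda-1)\ge k^{b+o(1)}$ by (14). Since $f(x)\ge c(x\wedge x^2)$ for $x\ge0$, the divergence is at least $k^{\theta b-\theta^2\xi+o(1)}=k^{-E(\beta,\xi)+o(1)}$. ∎

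**Proof of Theorem IV.1.** Let $\nu\ge1$ be the smallest number such that, for all $j$,
$$\|Z_jV_j\|\le\nu\sqrt n,\qquad\|Z_jZ_j^T-p_jI\|\le\nu\sqrt{n(p_j+n)}.$$
A net argument on the spheres of $\mathbb R^n$ and $\mathbb R^r$ gives $\|Z_jV_j\|\le C_\sigma\sqrt{n+t}$ with probability at least $1-2e^{-t}$. With (F4), we get $\nu\le C_\sigma(1+t/n)$ with probability at least $1-4ke^{-t}$. Since $\log k\le n$, it follows that $\mathbb E\nu^5\le C_\sigma$.

Fix $j$ and drop it from $X_j,Y_j,Z_j$. Put $m=p_j+n$, $\Gamma=XX^T$ and $B=YY^T-p_jI$. For a unit vector $w$,
$$w^T\mathsf A_jw=\sup_{b\ne0}\frac{(b^TBw)^2}{\|Y^Tb\|^2+m\|b\|^2}. \tag{15}$$
Also, for every $b$,
$$|b^T(B-\Gamma)w|\le\nu\sqrt n\,\big(\|X^Tb\|+\|X^Tw\|\|b\|+\sqrt m\|b\|\big). \tag{16}$$

First let $U^Tw=0$. Projecting onto the columns of $V_j$ gives $\|X^Tb\|\le\|Y^Tb\|+\nu\sqrt n\|b\|$. Then (15) and (16) yield $w^T\mathsf A_jw\le5\nu^4n$. By the Courant–Fischer theorem, the $(r+1)$-th largest eigenvalue of $\sum_j\mathsf A_j$ is at most $5\nu^4kn$.

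Now let $w$ be any unit vector. Choose $b=(\Gamma+mI)^{-1}\Gamma w$ and set
$$a_j=w^T\Gamma^2(\Gamma+mI)^{-1}w=b^T\Gamma w=\|X^Tb\|^2+m\|b\|^2.$$
Since $\|b\|\le1$ and $\|X^Tw\|^2\le a_j+m$, we have $\|X^Tw\|\|b\|\le2\sqrt{a_j}$. So (16) gives $b^TBw\ge a_j-4\nu\sqrt{na_j}$. Since $\|Z\|^2\le2\nu m$, the denominator in (15) is at most $5\nu a_j$. It follows that
$$a_j\le32\nu^2n+10\nu\,w^T\mathsf A_jw.$$

For $s\ge0$ we have $s^2/(s+p_j)\le2s^2/(s+m)+n$. Hence every unit vector $w$ with $\check U^Tw=0$ satisfies
$$\sum_i\mathcal I(s_i)\langle u_i,w\rangle^2\le\sum_j(2a_j+n)\le C\nu^5kn.$$
Therefore
$$\mathbb E\big\|(I-\check U\check U^T)\,U\,\mathrm{diag}(\mathcal I(s_1),\dots,\mathcal I(s_r))^{1/2}\big\|^2\le C_\sigma kn.$$
This gives the spectral bound. Applying it to each column gives the Frobenius bound. ∎

### B. Proof of propositions

**Proof of Proposition 1.** Complete the prior by drawing $U,V_1,\dots,V_k$ independently from Haar measure. Order the indices so that $\Phi_1\le\dots\le\Phi_r$. Take $r'=1\vee\lfloor r/2\rfloor$ for the Frobenius norm and $r'=1$ for the spectral norm. In both cases $n-r-r'\ge n/4$.

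Given an estimator $\tilde U$, let $W$ be a rank-$r'$ orthogonal projection closest, in the chosen norm, to $\tilde U\tilde U^T-\sum_{l>r'}u_lu_l^T$. With $U'=(u_1\cdots u_{r'})$, in that norm,
$$\|(I-W)U'\|\le\|W-U'U'^T\|\le2\|\tilde U\tilde U^T-UU^T\|\le2\sqrt2\,\|\sin\Theta(U,\tilde U)\|.$$
In the Frobenius case $r'\ge r/3$. So in both cases it suffices to prove, for each $i\le r'$, that
$$\mathbb E\|(I-W)u_i\|^2\ge c\eta^2,\qquad\eta^2=\frac n{\Phi_i}\wedge1.$$

Condition on $u_l$, $v_{lj}$ and $s_{lj}$ for all $l\ne i$ and all $j$. Then $u=u_i$ is uniform on the unit sphere of a known space $\mathcal H$ of dimension $n-r+1$. Subtract the known components. Apart from independent pure noise, the data are
$$\tilde Y_j=\sqrt{s_{ij}}\,u\omega_j^T+\tilde Z_j\in\mathbb R^{(n-r+1)\times(p_j-r+1)},$$
with independent uniform unit vectors $\omega_j$.

By rotational invariance, we may generate $u=(u_0+h)/\|u_0+h\|$. Here $u_0$ is uniform on the sphere of $\mathcal H$, and $h\sim N(0,\eta^2I/n)$ on $\mathcal H\cap u_0^\perp$. Condition also on $u_0$.

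First ignore the events $E_{i\ell}$. Given $h$, the density of $\tilde Y_j$ relative to pure noise is $L_{G_{ij}}(\tilde Y_j^Tu)$. Apply the logarithmic Sobolev inequality to this function of $h$, and integrate over the noise law. This gives
$$\mathrm{MI}(h;\tilde Y_j)\le\frac{\eta^2}{2n}\,\mathbb E\big\|(I-uu^T)\tilde Y_j\,(\nabla\log L_{G_{ij}})(\tilde Y_j^Tu)\big\|^2\le\frac{\eta^2}2\phi_{p_j-r+1}(G_{ij}).$$
The first inequality uses that the derivative of $u$ in $h$ is a restriction of $(I-uu^T)/\|u_0+h\|$, with $\|u_0+h\|\ge1$. The second uses that, given $u$, the matrix $(I-uu^T)\tilde Y_j$ is pure noise independent of $\tilde Y_j^Tu$.

Let $\tilde Y_{[\ell]}$ collect the matrices of group $\ell$. They are independent given $h$, so $\mathrm{MI}(h;\tilde Y_{[\ell]})$ is at most the sum of the bounds above over the group. By the chain rule,
$$\mathbb P(E_{i\ell})\,\mathrm{MI}(h;\tilde Y_{[\ell]}\mid E_{i\ell})\le\mathrm{MI}(h;\tilde Y_{[\ell]},1_{E_{i\ell}})\le\mathrm{MI}(h;\tilde Y_{[\ell]})+\log2.$$
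The term $\log2$ is absent if $E_{i\ell}$ is certain. Under the conditioned prior, the groups remain independent given $h$. The information about $h$ in all the data is therefore at most $\eta^2\Phi_i+2n\log2\le3n$.

Let $P_W$ be the projection onto $\mathcal H\cap u_0^\perp\cap\ker W$, a space of dimension at least $n-r-r'\ge n/4$. For a fixed $W$ and small $c_1$, the chi-square lower tail gives
$$\mathbb P(\|P_Wh\|^2\le c_1\eta^2)\le(4ec_1)^{n/8}.$$
For the data-dependent $W$, apply data processing to this event, comparing the joint law of $(h,W)$ with the product of its marginals. For a sufficiently small absolute $c_1$,
$$\mathbb P(\|P_Wh\|^2\le c_1\eta^2)\le\frac{3n+\log2}{(n/8)\log(1/(4ec_1))}\le\frac14.$$
Also $\mathbb P(\|h\|^2>4)\le1/4$. So with probability at least $1/2$,
$$\|(I-W)u\|^2\ge\frac{\|P_Wh\|^2}{1+\|h\|^2}\ge\frac{c_1\eta^2}5.\qquad∎$$

### C. Proof of technical lemmas

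**Proof of Lemma A.1.** We drop the subscript $q$ where it is clear.

(a) Let $x=\sqrt s\,\omega$ and $y=\sqrt\tau x+z$. Then $\kappa(\tau G)=\tau\bar s/2-\mathrm{MI}(x;y)$. By (F3), its derivative is $\frac12\mathbb E\|\mathbb E[x|y]\|^2$, which is nondecreasing in $\tau$. The identity follows from $\nabla\log L_{\tau G}(y)=\sqrt\tau\,\mathbb E[x|y]$. The last assertion follows from convexity and $\kappa\ge0$.

(b) First let $\alpha=1$. The function $\log L_G$ is nondecreasing in $\|y\|$, and $\chi_q^2(s)$ is stochastically increasing in $s$. Hence
$$\kappa(G')\ge\mathbb E_{G'}\log L_G\ge\mathbb E_G\log L_G=\kappa(G).$$
For general $\alpha$, we may therefore assume $G'=(1-\alpha)\delta_0+\alpha G$. With $f(x)=(1+x)\log(1+x)-x$, we then have $\kappa(G')=\mathbb E_0f(\alpha(L_G-1))$. The function
$$\frac{f(x)}{x^2}=\int_0^1\frac{1-t}{1+tx}\,dt$$
is decreasing, and equals $1$ at $x=-1$ and $1/2$ at $x=0$. Thus $f(\alpha x)\ge\alpha^2f(x)/2$ for $x\ge-1$, which proves the claim.

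(c) Keeping only the first $q'$ coordinates cannot increase the divergence. It replaces the signal $(1+\epsilon)s$ by $(1+\epsilon)sB$, where $B=\sum_{l\le q'}\omega_l^2$ is independent of $s$. Since $\mathbb E(1-B)\le\epsilon/8$, we have $B\ge1-\epsilon/4$ with probability at least $1/2$. Also $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. Apply (b) with $\alpha=1/2$.

(d) For independent uniform $\omega,\omega'$,
$$\mathbb E_0L_{\delta_s}^2=\mathbb Ee^{s\langle\omega,\omega'\rangle}\le e^{s^2/(2q)}.$$
Jensen's inequality then gives $\kappa(\delta_s)\le s^2/(2q)$. Convexity of the divergence gives $\kappa(\delta_s)\le s/2$ and $\kappa(G)\le\int\kappa(\delta_s)\,dG$. These imply the upper bounds.

For the lower bound, apply the variational inequality to $\bar s\|y\|^2/(2(q+\bar s))$:
$$\kappa(G)\ge\frac{\bar s}2-\frac q2\log\Big(1+\frac{\bar s}q\Big)\ge\frac{\bar s^2}{4(\bar s+q)}.$$

(e) Write $\kappa=\kappa(G)$, and assume $\kappa>0$, since otherwise $G=\delta_0$. By (d), $\bar s\le4\kappa+2\sqrt{\kappa q}$. Since $\sqrt{\iota(s)}\le s/\sqrt q$,
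$$\int_{\iota\le64}\iota\,dG\le\frac{8\bar s}{\sqrt q}\le C(\kappa+\sqrt\kappa).$$

For the remaining part, let $h(y)=(\|y\|-\sqrt q)_+^2/4$. Concentration gives $\mathbb P_0(h>t)\le e^{-2t}$, so $\mathbb E_0h\le1/2$ and $\mathbb E_0e^h\le2$. For $0\le t\le1$,
$$\log\mathbb E_0e^{th}\le t\,\mathbb E_0h+t^2\,\mathbb E_0(e^h-1-h)\le t\,\mathbb E_0h+t^2.$$
The variational inequality with $t=1\wedge\sqrt\kappa$ gives $\mathbb E_Gh-\mathbb E_0h\le\kappa+2\sqrt\kappa$.

By stochastic monotonicity, $\mathbb E_{\delta_s}h\ge\mathbb E_0h$ for every $s$. Since $\|y\|$ has variance at most one under $\mathbb E_{\delta_s}$,
$$\mathbb E_{\delta_s}\|y\|-\sqrt q\ge\sqrt{q+s}-\sqrt q-1\ge\tfrac12\sqrt{\iota(s)}-1.$$
If $\iota(s)>64$, Jensen's inequality gives $\mathbb E_{\delta_s}h-\mathbb E_0h\ge9\iota(s)/256-1/2\ge\iota(s)/64$. Hence $\int_{\iota>64}\iota\,dG\le64(\kappa+2\sqrt\kappa)$. ∎
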